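# GREEDY TRIGONOMETRIC SUBSYSTEMS AND PARALLELEPIPEDS

Claude

*Autonomous unpublished manuscript*

The spectrum of a trigonometric subsystem which is greedy in $L_p$, $p\ne2$, cannot contain parallelepipeds of large dimension. We prove that the converse fails. There is a set without parallelepipeds of dimension 4 whose exponentials are not even quasi-greedy in any $L_p$, $1\le p<\infty$, $p\ne2$. For a larger dimension there is such a set which is not a $\Lambda(p)$ set for any $p>0$. For each $p_0\in(1,2)$ we also construct a subsystem which is not greedy in $L_p$, $p_0\le p<2$, although its Lebesgue constants in these spaces grow as slowly as we wish.

## 1. Introduction

Let $\mathbb T=\mathbb R/\mathbb Z$, $e(x):=e^{2\pi ix}$ and $e_k(x):=e(kx)$. For an infinite set $\mathcal N\subset\mathbb Z$ put $\mathcal T(\mathcal N):=\{e_k\}_{k\in\mathcal N}$, and let $L_p(\mathcal N)$ be the closed span of this system in $L_p(\mathbb T)$. For a finite set $A$ write
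$$S_Af:=\sum_{k\in A}\hat f(k)e_k .$$
A finite set $Q\subset\mathcal N$ is a *greedy set* of $f\in L_p(\mathcal N)$ if $|\hat f(k)|\ge|\hat f(l)|$ whenever $k\in Q$, $l\notin Q$. If $|Q|=m$, then $G_m(f):=S_Qf$ is an $m$-th greedy approximant. By $\sigma_m(f)_p$ we denote the error of best $m$-term approximation from $\mathcal T(\mathcal N)$.

**Definition 1.** Let $1\le p<\infty$. The *Lebesgue constant* $\mathbf L_m(\mathcal N,p)$ is the least $L$ such that
$$\|f-G_k(f)\|_p\le L\sigma_k(f)_p,\qquad f\in L_p(\mathcal N),\quad k\le m.$$
The system $\mathcal T(\mathcal N)$ is *greedy* in $L_p$ if these constants are bounded. It is *quasi-greedy* in $L_p$ if $\|G_m(f)\|_p\le C\|f\|_p$ for all greedy approximants.

Konyagin and Temlyakov [KT] introduced greedy and quasi-greedy bases, and asked which sets $\mathcal N$ give greedy systems. Their answer in [KT, Section 4.1] is analytic.

**Theorem A.** *Let $1\le p<\infty$. Then $\mathcal T(\mathcal N)$ is greedy in $L_p$ if and only if $\|f\|_p\asymp\|f\|_2$ on $L_p(\mathcal N)$.*

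Following Rudin [R], $\mathcal N$ is called a $\Lambda(p)$ set if $\|f\|_p\le C\|f\|_{p/2}$ for all polynomials with spectrum in $\mathcal N$. This property passes to smaller exponents. Thus for $1\le p<2$ the greedy subsystems correspond to the $\Lambda(2)$ sets. One would like to recognize them from the arithmetic of $\mathcal N$.

**Definition 2.** A *parallelepiped of dimension $d$* is a set of $2^d$ distinct points of the form $a+\sum_{i=1}^d\epsilon_ih_i$, $\epsilon_i\in\{0,1\}$.

**Theorem B.** *A $\Lambda(p)$ set, $p>0$, does not contain parallelepipeds of arbitrarily large dimension.*

See Miheev [M], Fournier and Pigno [FP] for $p=1$, and Hare [H] for general groups. Hare used this theorem to extend to all $p>0$ the arithmetic properties previously known for $p>2$.

In dimension 2 there is a converse. If $\mathcal N$ has no parallelepiped of dimension 2, then a nonzero integer is a difference of two of its elements in at most two ways. Hence $\mathcal T(\mathcal N)$ is greedy in $L_p$ for $1\le p\le4$. For a fixed $p>2$ the converse of Theorem B fails, since Bourgain [B] constructed $\Lambda(q)$ sets which are not $\Lambda(p)$, $2<q<p$ (see [BIK] for a recent proof). These examples are $\Lambda(2)$ sets, so they say nothing about $p\le2$. We have not found in the literature a set without large parallelepipeds which fails to be $\Lambda(2)$. We prove that one exists already for dimension 4.

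**Theorem 1.** *There is a set $\mathcal N\subset\mathbb N$ with no parallelepiped of dimension 4 such that $\mathcal T(\mathcal N)$ is not quasi-greedy in $L_p$ for any $1\le p<\infty$, $p\ne2$. In particular, $\mathcal N$ is not a $\Lambda(2)$ set.*

By a theorem of Temlyakov [T], always $\mathbf L_m(\mathcal N,p)\le1+3m^{|1/p-1/2|}$, and this order is attained for $\mathcal N=\mathbb Z$. A set without large parallelepipeds can be almost as bad as $\mathbb Z$.

**Theorem 2.** *For any $r\in(0,1)$ and $\varepsilon>0$ there are $d$ and a set $\mathcal N\subset\mathbb Z$ with no parallelepiped of dimension $d$ such that:*

*(a) the span of $\mathcal T(\mathcal N)$ is dense in $L_p(\mathbb T)$ for $0<p\le r$, and $\mathcal N$ is not a $\Lambda(p)$ set for any $p>0$;*

*(b) $\mathbf L_m(\mathcal N,p)\ge c\,m^{1/p-1/2-\varepsilon}$ for $1\le p<2$ and all $m$, with $c>0$ independent of $m$.*

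At the other extreme, the failure of greediness can be postponed as long as we like.

**Theorem 3.** *Let $1<p_0<2$, and let $\omega(m)\ge1$ increase to infinity. There are a set $\mathcal N\subset\mathbb N$ and integers $m_j\to\infty$ such that for every $p\in[p_0,2)$:*

*(a) $\mathcal T(\mathcal N)$ is not greedy in $L_p$;*

*(b) $\mathbf L_m(\mathcal N,p)\le C(p_0)\,\omega(m)$ for all $m$;*

*(c) $G_{m_j}(f)\to f$ for every $f\in L_p(\mathcal N)$ and every choice of greedy sets.*

We leave two questions open. We do not know whether Theorem 1 holds in dimension 3. Nor do we know whether, for $p<2$, a trigonometric subsystem can be quasi-greedy without being greedy. Theorem 3 gives convergence only along a subsequence.

Sections 2, 3 and 4 contain the proofs of the three theorems. In the first two we restrict the spectrum of a concentrated function of many variables to a coset of a random lattice, chosen as in the Minkowski–Hlawka and Gilbert–Varshamov arguments. This destroys the parallelepipeds before it destroys the concentration. The use of a sphere in Section 2 goes back to Behrend [Be].

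## 2. Proof of Theorem 1

We begin with two standard devices.

*Transference.* Let $f$ be a polynomial on $\mathbb T^n$ with spectrum $A$, and put $f^{(R)}(x):=f(Rx,R^2x,\dots,R^nx)$. For large integers $R$, the map $a\mapsto\sum a_jR^j$ is injective on $A$ and preserves, in both directions, the relations $a+b=c+d$. Hence it creates no new parallelepipeds. The images of Lebesgue measure on these curves converge weakly to Haar measure, so $\|f^{(R)}\|_p\to\|f\|_p$ for all $p>0$.

*Averaging.* Let $P$ be a prime, $u\in\mathbb Z_P^n$, and $\pi(a):=\langle a,u\rangle \bmod P$. For a smooth $F$ on $\mathbb T^n$, let $F_y$ be the part of its Fourier series on which $\pi(a)=y$. Then
$$F_y(x)=\frac1P\sum_{j=0}^{P-1}e(-jy/P)F(x+ju/P).\tag{2.1}$$
So $\sum_y|F_y(x)|^2=P^{-1}\sum_j|F(x+ju/P)|^2$. For $1\le p\le2$, Minkowski's inequality gives
$$\Big(\sum_y\|F_y\|_p^2\Big)^{1/2}\le\Big\|\Big(\sum_y|F_y|^2\Big)^{1/2}\Big\|_p\le P^{1/p-1/2}\|F\|_p.\tag{2.2}$$

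**Lemma 2.1.** *There is $c>0$ such that for arbitrarily large $m$ one can find an $m$-term polynomial $f$ on $\mathbb T$ with positive coefficients, whose spectrum has no parallelepiped of dimension 4, and for which $\|f\|_1\le m^{-c}\|f\|_2$.*

*Proof.* For a large $s$ put $b:=2\sqrt{2\pi}\,s$ and $\kappa:=0.605\,b$, and let $\tau:=10^{-3}$. The proof rests on the numerical inequalities
$$5^{-5/2}e^{2+3\tau}<0.605^4<e^{-2}.\tag{2.3}$$
The three numbers are $0.1325\ldots$, $0.1339\ldots$ and $0.1353\ldots$.

Consider the probability distribution $\gamma(k):=Z^{-1}e^{-k^2/(2s^2)}$ on $\mathbb Z$. Here $Z\sim\sqrt{2\pi}\,s$ as $s\to\infty$. By Poisson summation,
$$g(x):=\sum_k\gamma(k)^{1/2}e(kx)=2\sqrt\pi\,sZ^{-1/2}\sum_le^{-4\pi^2s^2(x+l)^2}.$$
For fixed $p=2(1-t)$ this gives $\|g\|_p^p\sim b^{-t}(1-t)^{-1/2}$. Since $0.605<e^{-1/2}$, we can fix a small $t>0$ such that for all large $s$
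$$\kappa^t\|g\|_p^p<1.\tag{2.4}$$
On $\mathbb Z^5$ consider the form
$$\Phi(a,h):=\Big(a+\tfrac12\sum_{i=1}^4h_i\Big)^2+\tfrac14\sum_{i=1}^4h_i^2,$$
which has determinant $4^{-4}$. Comparing sums with integrals, we get
$$Z^{-1}\sum_{\mathbb Z^5}e^{-5\Phi/(2s^2)}\sim5^{-5/2}b^4,\qquad \sum_ke^{-2k^2/s^2}\sim b/4.$$
By (2.3) we may fix $s$ so large that $\kappa>1$, (2.4) holds, the variance of $\gamma$ is within $\tau s^2/2$ of $s^2$, and
$$e^{2+3\tau}Z^{-1}\sum_{\mathbb Z^5}e^{-5\Phi/(2s^2)}<\kappa^4,\qquad e^{1/2}\sum_ke^{-2k^2/s^2}<\kappa.\tag{2.5}$$

Now let $n$ be large. We call a quantity *negligible* if it is $O(e^{-c'n})$ for some $c'>0$. Take a prime $P\in[\kappa^n,2\kappa^n]$ and a uniformly random $u\in\mathbb Z_P^n$. Let $\gamma_n$ be the product measure on $\mathbb Z^n$, and let $|\cdot|$ be the Euclidean norm. By Chernoff's inequality, the complement of the shell
$$\Sigma:=\{a\in\mathbb Z^n:\ \big||a|^2-ns^2\big|\le\tau ns^2\}$$
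has negligible $\gamma_n$-measure.

Call $h\in\mathbb Z^n$ *short* if $|h|^2\le ns^2/4$, and *long* otherwise. There are at most $(e^{1/2}\sum_ke^{-2k^2/s^2})^n$ short vectors. Each nonzero one lies in $\ker\pi$ with probability $1/P$. By (2.5), the probability that $\ker\pi$ contains a nonzero short vector is negligible.

Let $\mathcal C$ be the set of tuples $(a,h_1,\dots,h_4)$ in which all $h_i$ are long and all sixteen points $a+\sum\epsilon_ih_i$ lie in $\Sigma$. For such a tuple and $i\ne j$,
$$2|\langle h_i,h_j\rangle|=\big||a+h_i+h_j|^2-|a+h_i|^2-|a+h_j|^2+|a|^2\big|\le4\tau ns^2.$$
The Gram matrix of the $h_i$ is therefore strictly diagonally dominant. Its determinant is a nonzero integer of size $O(n^4)$, which is less than $P$. So the $h_i$ are linearly independent modulo $P$, and they all lie in $\ker\pi$ with probability $P^{-4}$.

The mean of $|x|^2$ over the sixteen points equals the sum of $\Phi$ over the $n$ coordinates. It is at most $(1+\tau)ns^2$. Hence
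$$|\mathcal C|\le\Big(e^{5(1+\tau)/2}\sum_{\mathbb Z^5}e^{-5\Phi/(2s^2)}\Big)^n.$$
Call $a\in\mathbb Z^n$ *bad* if $a\notin\Sigma$, or if $a$ is the first entry of a tuple from $\mathcal C$ with all $h_i\in\ker\pi$. On $\Sigma$ we have $\gamma_n(a)\le Z^{-n}e^{-(1-\tau)n/2}$. By (2.5), the expected $\gamma_n$-measure of the bad set is negligible. Fix $u$ for which this measure is negligible and $\ker\pi$ has no nonzero short vector.

Put $F(x):=\prod_{j=1}^ng(x_j)$, so that $\hat F(a)^2=\gamma_n(a)$. Write $F=F'+F''$, where $F''$ carries the bad frequencies. By (2.2),
$$\Big(\sum_y\|F'_y\|_p^2\Big)^{1/2}\le\big(P^t\|g\|_p^{pn}\big)^{1/p}+\|F''\|_2.$$
By (2.4) and the choice of $u$ this is negligible, whereas $\sum_y\|F'_y\|_2^2\to1$. So for some $y$ the polynomial $f:=F'_y$ is nonzero and $\|f\|_1/\|f\|_2$ is negligible.

A parallelepiped of dimension 4 in the spectrum of $f$ would lie in $\Sigma$ and have its edges in $\ker\pi$. The edges would be long, so its vertex $a$ would be bad, which is impossible. The number $m$ of terms of $f$ is at most $|\Sigma|\le C^n$. It tends to infinity because $\|f\|_2\le m^{1/2}\|f\|_1$. Transference completes the proof. □

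Take a sequence of such polynomials with $m\to\infty$. We join their spectra one at a time. Suppose that $E\subset[1,T]$ has been constructed, and translate the next spectrum $A$ into an interval $[0,U]$. Add the set $B:=R(V+A)$, where $R>2T$ and $V>2U$. Translation and dilation of a spectrum do not change the norms of a polynomial.

Consider a relation $a+b=c+d$ in $E\cup B$. Reduction modulo $R$ shows that the terms from $E$ and those from $B$ balance separately. Since $V>2U$, both sides have equally many terms from $B$. If the four points are distinct, they must therefore all lie in $E$ or all lie in $B$. Every edge of a parallelepiped of dimension 4 belongs to a two-dimensional face. So the resulting set $\mathcal N$ contains no such parallelepiped.

Suppose that $\mathcal T(\mathcal N)$ is quasi-greedy in $L_p$. We use a known argument (see [W]). Every subset of $B\subset\mathcal N$ is a greedy set of $\sum_{k\in B}\pm e_k$. Hence all these sums have comparable norms, and Khinchin's inequality gives $\|\sum_{k\in B}e_k\|_p\asymp|B|^{1/2}$.

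Let $f=\sum_{j\le m}c_je_{k_j}$ with $c_1\ge\dots\ge c_m>0=c_{m+1}$, and put $U_l:=\sum_{j\le l}e_{k_j}$. Then
$$U_l=\frac{G_l(f)}{c_l}-\sum_{j<l}\Big(\frac1{c_{j+1}}-\frac1{c_j}\Big)G_j(f),\qquad f=\sum_l(c_l-c_{l+1})U_l.$$
Therefore $c_l\sqrt l\le C\|f\|_p$ and $\|f\|_p\le C\sum c_l/\sqrt l$. So the norms $\|f\|_p$ and $\|f\|_2$ differ by a factor of at most $C(\log em)^{1/2}$. For the polynomials of Lemma 2.1, Hölder's inequality shows that they differ by a factor of at least $m^{c|1-2/p|}$. Hence $p=2$, and Theorem 1 is proved.

## 3. Proof of Theorem 2

We may assume that $r>1/2$. The Fejér kernel $K_D=\sum_{|k|<D}(1-|k|/D)e_k$ satisfies
$$0\le K_D(x)\le\min\big(D,(4Dx^2)^{-1}\big),\qquad|x|\le1/2.$$
Hence $\int K_D^r\le C_rD^{r-1}$. Also $\|K_D\|_2^2\ge2D/3$. Fix $D\ge48$ so large that
$$C_r(8/D)^{1-r}<1,\qquad \frac{\log(D/12)}{\log(2D)}\ge1-\varepsilon.\tag{3.1}$$

There are at most $2^n\binom{2n}n\le8^n$ vectors $h\in\mathbb Z^n$ with $\|h\|_{\ell_1}\le n$. Take a prime $P\in(8^n,2\cdot8^n)$. A random choice gives $u$ such that $\|h\|_{\ell_1}>n$ for every nonzero $h\in\ker\pi$. The edges of a parallelepiped in $(-D,D)^n$ satisfy $\sum_i\|h_i\|_{\ell_1}<2Dn$. Therefore $\ker\pi\cap(-D,D)^n$ has no parallelepiped of dimension $2D$.

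Let $F(x):=\prod_jK_D(x_j)$. By (2.1), $F_0$ is an average of $P$ translates of $F\ge0$. Thus
$$\int F_0=1,\qquad\int F_0^r\le P^{1-r}(C_rD^{r-1})^n,\qquad\|F_0\|_2^2\ge\frac{\|F\|_2^2}{P}\ge\frac12\Big(\frac D{12}\Big)^n.$$
Transference gives polynomials $f_n\ge0$ on $\mathbb T$ such that
$$\hat f_n(0)=1,\qquad\|f_n\|_r\to0,\qquad\|1-f_n\|_2^2\ge\tfrac14(D/12)^n.\tag{3.2}$$
Their spectra $A_n$ have at most $(2D)^n$ points and no parallelepiped of dimension $2D$.

We use these approximations of the constant 1 in the way that is usual for Menshov-type theorems (compare [KO]). Let the sequence $k_n$ take each integer value infinitely often, and put
$$\mathcal N:=\bigcup_n\big(k_n+R_n(A_n\setminus\{0\})\big).$$
Here $R_n>4T_n$, where $T_n$ bounds $|k_n|$ and the moduli of all points in the earlier blocks.

Consider a parallelepiped of dimension $d$ in $\mathcal N$, and let the $n$-th block be the last one that it meets. Write its points as $\alpha+R_n\beta$, with $\beta=0$ in the earlier blocks and $\alpha=k_n$ in the $n$-th. By the choice of $R_n$, every relation $a+b=c+d$ holds separately for $\alpha$ and for $\beta$. So both are affine functions on $\{0,1\}^d$.

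Since $\beta\not\equiv0$, it is nonzero on at least half of the vertices, and there $\alpha=k_n$. By Erdős's form of the Littlewood–Offord lemma [E], an affine function depending on three or more variables takes any given value on at most $3/8$ of the vertices. Hence $\alpha$ depends on at most two variables. After fixing them, $\beta$ describes a parallelepiped of dimension $d-2$ in $A_n$. Thus $d<2D+2$.

The polynomial $e_{k_n}(x)(1-f_n(R_nx))$ has spectrum in $\mathcal N$, and its distance from $e_{k_n}$ in $L_r$ tends to zero. So the closed span of $\mathcal T(\mathcal N)$ in $L_p$, $p\le r$, contains every exponential and is the whole space. If $\mathcal N$ were a $\Lambda(p)$ set, we could assume $p\le r$. The inequality $\|f\|_p\le C\|f\|_{p/2}$ would then extend to all of $L_p(\mathbb T)$, which is false. This proves (a).

For (b), let $f$ have at most $m$ terms and let $A$ be a subset of its spectrum. As in [KT, (2.11)], replacing the coefficients on $A$ by a large number gives $\|f-S_Af\|_p\le\mathbf L_m\|f\|_p$. Averaging over changes of signs, we obtain $\|f\|_2\le C\mathbf L_m\|f\|_p$. Now $\|1-f_n\|_1\le2$. By Hölder's inequality and (3.2), for $(2D)^n\le m<(2D)^{n+1}$,
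$$C\mathbf L_m\ge\frac{\|1-f_n\|_2}{\|1-f_n\|_p}\ge\Big(\frac{\|1-f_n\|_2}{\|1-f_n\|_1}\Big)^{2/p-1}\ge\frac14\Big(\frac D{12}\Big)^{n(1/p-1/2)}.$$
Together with (3.1) this proves (b).

## 4. Proof of Theorem 3

We need finite sets with a large $\Lambda(2)$ constant, all of whose small subsets have a bounded $\Lambda(q)$ constant. We first work in $\mathbb Z_N$, where $N$ is an odd prime, with normalized counting measure and characters $e_a(x)=e(ax/N)$.

The *span* of a list $d_1,\dots,d_k$, in which repetitions are allowed, is the set of sums $\sum\epsilon_id_i$ with $\epsilon_i\in\{0,\pm1\}$. The list is *dissociated* if no nontrivial sum of this form is zero.

**Definition 4.1.** Let $0<c<1$ and $A\ge1$. A set $X\subset\mathbb Z_N\setminus\{0\}$ is *$(c,A)$-sparse* if the span of each list of length $k$ contains at most $Ak^{1+c}$ points of $X$.

### 4.1. Sparse sets are $\Lambda(q)$ sets

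**Lemma 4.1.** *Let $q\ge4$ be even and $c=1/(400q^2)$. If $X=-X$ is $(c,A)$-sparse, then $\|f\|_q\le B(q,A)\|f\|_2$ for all $f$ with spectrum in $X$.*

*Proof.* All constants here depend only on $q$ and $A$. Any $Y\subset X$ lies in the span of a maximal dissociated subset, which therefore has at least $(|Y|/A)^{1/(1+c)}$ points. Removing such subsets repeatedly, we split any $m$ points of $X$ into at most $Cm^c$ dissociated sets. Rudin's inequality says that $\|f\|_\nu\le C\sqrt\nu\|f\|_2$, $\nu\ge2$, if the spectrum is dissociated (see [TV, Section 4.5]). So polynomials with at most $m$ frequencies from $X$ satisfy
$$\|f\|_{2q}\le Cm^c\|f\|_2.\tag{4.1}$$
Our task is to remove the factor $m^c$.

Since $q$ is even, it suffices to consider $W=\sum_Xw_ae_a$ with $w_a=w_{-a}\ge0$ and $\sum w_a^2=1$. We have to bound
$$\mathcal E:=\|W\|_q^q=\sum_{a_1+\dots+a_q=0}w_{a_1}\cdots w_{a_q}.$$
Rank the points of $X$ by decreasing weight, so that the weight of rank $i$ is at most $i^{-1/2}$. For $m=1,2,4,\dots$ let $X_m$ consist of the points of rank at most $m$, and $B_m$ of those of rank in $(m/2,m]$. Put $\tau_m:=\max_{B_m}w_a$, omitting empty blocks. By monotonicity $\sum m\tau_m^2\le C$, and hence
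$$\sum_m\tau_m\sum_{b\in X_m}w_b\le\sum_{l\le m}(l/m)^{1/2}(\sqrt m\,\tau_m)(\sqrt l\,\tau_l)\le C,\tag{4.2}$$
where $l$ and $m$ are powers of 2.

We have $\mathcal E\le q\sum_m\mathcal E_m$. Here $\mathcal E_m$ is the part of the sum taken over tuples $(a,b_1,\dots,b_{q-1})$ with $a\in B_m$ and all $b_i\in X_m$.

Fix $m$. Put $W_m:=S_{X_m}W$, and let $v(h)$ be the Fourier coefficient of $W_m^{q-2}$ at $-h$. By (4.1) and the Hausdorff–Young inequality,
$$\|v\|_{\ell_2}\le Cm^{qc},\qquad\|v\|_{\ell_{q/2}}\le\|W_m\|_q^{q-2}\le\mathcal E^{1-2/q}=:V.\tag{4.3}$$
Let $r(h)$ be the number of pairs in $X_m^2$ with sum $h$, and put $H:=\{h:r(h)>m^{19/20}\}$. By (4.1), $\sum r(h)^2\le Cm^{2+4c}$. Thus $|H|\le Cm^{1/9}$. We split $\mathcal E_m=\mathcal E_m'+\mathcal E_m''$, where $\mathcal E_m'$ contains the tuples with $a+b_i\in H$ for some $i$.

*Estimate of $\mathcal E_m'$.* Let $H'$ be any set of $k$ points. Then fewer than $k^3$ points $b$ satisfy
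$$|X\cap(H'-b)|>4Ak^c.\tag{4.4}$$
Otherwise we could select $k$ of them with disjoint sets $H'-b$, because each selection excludes at most $k^2$ points. The span of these points together with $H'$ would contain more than $A(2k)^{1+c}$ points of $X$.

Order $H$ by decreasing $v$, and cut it into consecutive groups $H_j$ of size $2^j$, $j\ge0$. The last group may be smaller. By (4.3), $v\le2^{-2j/q}V$ on $H_j$. At most $|H|^3$ points $b$ satisfy (4.4) for some group. For every other $b$,
$$\sum_{a\in X:\ a+b\in H}v(a+b)\le4AV\sum_j2^{j(c-2/q)}\le CV.$$
For the exceptional $b$ this sum is at most $|H|V$. Therefore
$$\mathcal E_m'\le CV\tau_m\Big(\sum_{b\in X_m}w_b+|H|^4\Big).$$
Since $\tau_m|H|^4\le Cm^{-1/18}$, (4.2) gives $\sum_m\mathcal E'_m\le CV$.

*Estimate of $\mathcal E_m''$.* Write $\mathcal E_m''=\sum_{a\in B_m}w_aT_a$, where $T_a$ is the sum of the products $w_{b_1}\cdots w_{b_{q-1}}$ over the tuples in question. By (4.1),
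$$\|T\|_{\ell_2}\le\|W_m^{q-1}\|_2\le Cm^{qc}.$$
Put $\theta:=m^{-1/(40q)}$. Form a random set $D\subset X_m$ by taking all points of rank at most $\theta m$, and each other point independently with probability $\theta$. In the sum $T_a$ keep only the terms with all $b_i\in D$, and divide each of them by the probability that it is kept. The resulting variable $Y_a$ has mean $T_a$.

Two terms of $Y_a$ are independent unless they share a point $b$ of rank greater than $\theta m$. In that case their covariance is at most $\theta^{1-q}$ times the product of their means. The terms of $T_a$ which involve $b$ add up to at most $qw_bv(a+b)$, and there are none if $a+b\in H$. Also $w_b^2\le(\theta m)^{-1}$. Consequently,
$$\sum_a\operatorname{Var}Y_a\le\frac{q^2}{\theta^qm}\sum_{h\notin H}r(h)v(h)^2\le Cm^{-1/40+2qc}.\tag{4.5}$$

If $Y_a\ne0$, then $a$ lies in the span of the list obtained by repeating $D$ $q$ times. By sparseness,
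$$\sum_a\mathbb P(Y_a\ne0)\le C\,\mathbb E|D|^{1+c}\le C\theta m^{1+c}.$$
So the set $B'$ of those $a\in B_m$ for which $\mathbb P(Y_a\neq0)>1/2$ has at most $C\theta m^{1+c}$ points. For the other $a$ we have $T_a^2\le2\operatorname{Var}Y_a$. Using (4.5), we get
$$\mathcal E_m''\le\tau_m|B'|^{1/2}\|T\|_{\ell_2}+\Big(2\sum_a\operatorname{Var}Y_a\Big)^{1/2}\le Cm^{-1/(80q)+2qc}.$$
The exponent is negative, so $\sum_m\mathcal E_m''\le C$.

We have shown that $\mathcal E\le C\mathcal E^{1-2/q}+C$, and the lemma follows. □

### 4.2. A large spectrum can be locally sparse

Let $L$ be a fixed large integer and $\sigma:=(18L)^{-1/2}$. For $\ell\to\infty$ put $n:=L\ell$, and take a prime $N\in[\sigma^{-4\ell},2\sigma^{-4\ell}]$. Choose $u_1,\dots,u_n\in\mathbb Z_N$ independently and uniformly. Define
$$\varphi(a):=\frac1n\sum_{j=1}^n\cos(2\pi au_j/N),\qquad\Gamma:=\{a\ne0:|\varphi(a)|\ge\sigma\}.$$
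Related constructions appear in the study of large spectra, see Green [G]. The idea of sampling a large spectrum in order to estimate its dimension is due to Bateman and Katz [BK]; see also Bloom [Bl].

**Lemma 4.2.** *For each $c\in(0,1)$ there are $L$ and $A$ with the following property. For every fixed $M$, with probability tending to 1 as $\ell\to\infty$, all subsets of $\Gamma$ with at most $M$ points are $(c,A)$-sparse.*

*Proof.* Put $\eta:=(\sigma/4)^{1/(1+c)}$. We have $\log N\le90n\sigma^2\log(1/\sigma)$. So we can fix $L$ so large that
$$\sigma\eta n/3\ge2\log N.\tag{4.6}$$
Let $A:=3^{k_0}$, where $k_0$ is large in terms of $\sigma$ and $c$.

Suppose that some subset of $\Gamma$ with at most $M$ points is not sparse. Take a shortest list which violates the definition. Let $k$ be its length, and let $X$ be the part of the subset lying in its span. Then $k_0<k\le M$, and $X$ is *$k$-critical* in the following sense: it lies in the span of a list of length $k$, while a list of length $j<k$ spans at most $(j/k)^{1+c}|X|$ of its points.

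There are at most $N^k3^{3^k}$ ways to choose a $k$-critical set $X$ together with signs $\epsilon_a$, $a\in X$. It is enough to show that, for each choice,
$$\mathbb P\big(\epsilon_a\varphi(a)\ge\sigma\text{ for all }a\in X\big)\le N^{-2k}.\tag{4.7}$$

Put $g(u):=|X|^{-1}\sum_{a\in X}\epsilon_a\cos(2\pi au/N)$ and $t:=\lfloor\eta k\rfloor$. If $a_1,\dots,a_t$ are independent and uniform in $X$, then
$$(1+g(u))^t=\mathbb E\prod_{i=1}^t\big(1+\epsilon_{a_i}\cos(2\pi a_iu/N)\big).$$
Call $i$ *old* if $a_i$ lies in the span of its predecessors. Given the predecessors, this has probability at most $\eta^{1+c}=\sigma/4$. Each old factor is at most 2. The remaining $a_i$ are dissociated, so the product of their factors is nonnegative and has mean 1 in $u$. Therefore
$$\mathbb E_u(1+g(u))^t\le(1+\sigma/4)^t.$$
Since $|g|\le1$, we have $2^{tg}\le1+(1+g)^t$, and so $\mathbb E_u2^{tg(u)}\le2e^{\sigma t/4}$.

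The event in (4.7) implies $\sum_jg(u_j)\ge\sigma n$. By Markov's inequality its probability is at most
$$\big(2e^{\sigma t/4}2^{-\sigma t}\big)^n\le e^{-\sigma\eta kn/3},$$
provided that $k_0$ is large enough. Now (4.6) gives (4.7). □

For a finite $\Lambda\subset\mathbb Z$, let $K(\Lambda)$ be the maximum of $\|f\|_2/\|f\|_1$ over nonzero polynomials on $\mathbb T$ with spectrum in $\Lambda$.

**Proposition 4.3.** *For every even $q\ge4$ there is $B=B(q)$ with the following property. For all $M$ and all $K\ge2$ there is a finite $\Lambda\subset\mathbb Z$ such that $K\le K(\Lambda)\le2K+1$, and $\|f\|_q\le B\|f\|_2$ for each polynomial with at most $M$ frequencies from $\Lambda$.*

*Proof.* Apply Lemma 4.2 with $c=1/(400q^2)$ and with $2M$ in place of $M$. The set $\Gamma$ is symmetric. So Lemma 4.1 gives the required inequality on $\mathbb Z_N$ for any $M$ points of $\Gamma$. Represent $\Gamma$ by integers of modulus less than $N/2$. Applying the inequality on each set $\{x+j/N\}_j$ and integrating in $x$, we obtain it on $\mathbb T$.

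Next we show that $K(\Gamma)\to\infty$ as $\ell\to\infty$. The function $F:=\sum_{a\in\mathbb Z_N}\varphi(a)^\ell e_a$ is the probability density of a sum of $\ell$ independent steps chosen from $\pm u_1,\dots,\pm u_n$. Its support $E$ satisfies
$$|E|\le\binom{2n+\ell}{\ell}\le(9L)^\ell=(2\sigma^2)^{-\ell}\le N^{1/2}.$$
Hence, on $\mathbb Z_N$, we have $\|F\|_2^2\ge N/|E|$ and $\|F\|_{3/2}\le N^{-1/12}\|F\|_2$. For $f:=S_\Gamma F$,
$$\|F-f\|_2^2\le1+N\sigma^{2\ell}\le(N^{-1/2}+2^{-\ell})\|F\|_2^2.$$
Thus $\|f\|_{3/2}=o(\|f\|_2)$ on $\mathbb Z_N$. By the Marcinkiewicz–Zygmund inequality [Z, Ch. X, §7], the $L_{3/2}(\mathbb T)$ norm of a polynomial of degree less than $N/2$ is at most an absolute constant times its $L_{3/2}(\mathbb Z_N)$ norm. The two $L_2$ norms coincide. So $K(\Gamma)\ge K$ for large $\ell$.

Let $\Lambda$ be a minimal subset of $\Gamma$ with $K(\Lambda)\ge K$. Since $|\hat f(a)|\le\|f\|_1$, for $a\in\Lambda$ we have
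$$K(\Lambda)\le2K(\Lambda\setminus\{a\})+1\le2K+1.\qquad\square$$

### 4.3. Slow growth of Lebesgue constants does not imply greediness

Fix an even $q\ge\max(4,p_0/(p_0-1))$. We choose increasing integers $M_j$ and sets $\Lambda_j$ inductively. First take $M_j$ with
$$\omega(M_j)\ge j,\qquad M_j\ge\sum_{i<j}|\Lambda_i|.$$
Then take $\Lambda_j$ from Proposition 4.3 with $M=M_j$ and $K=j+1$. Translate it into an interval $[2^{n_j},2^{n_j+1})$, where $n_j>n_{j-1}$. Put
$$\mathcal N_J:=\bigcup_{j\le J}\Lambda_j,\qquad\mathcal N:=\bigcup_j\Lambda_j,\qquad m_J:=M_{J+1}.$$

If $\mathcal T(\mathcal N)$ were greedy in $L_p$, $p<2$, then Theorem A and Hölder's inequality would bound $K(\Lambda_j)$. This proves (a).

The Littlewood–Paley theorem [Z, Ch. XV] and Minkowski's inequality give, for functions with spectrum in $\mathcal N$,
$$\Big(\sum_j\|S_{\Lambda_j}f\|_{p_0}^2\Big)^{1/2}\le C\|f\|_{p_0},\qquad\|f\|_q\le C\Big(\sum_j\|S_{\Lambda_j}f\|_q^2\Big)^{1/2}.$$
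Let $f\in L_p(\mathcal N)$. The first inequality yields
$$\|S_{\mathcal N_J}f\|_2\le CJ\|f\|_p.\tag{4.8}$$
If $A\subset\mathcal N\setminus\mathcal N_J$ and $|A|\le M_{J+1}$, the second yields $\|S_Af\|_q\le C\|S_Af\|_2$. Since $\|S_Af\|_2^2\le\|f\|_p\|S_Af\|_q$, for such $A$ we obtain
$$\|S_Af\|_2\le C\|f\|_p.\tag{4.9}$$

Given $m$, let $J$ be the number of indices $j$ with $M_j<m$. Then $J\le\omega(m)$. By (4.8) and (4.9),
$$\|S_Af\|_2\le C\omega(m)\|f\|_p,\qquad|A|\le m.\tag{4.10}$$
We now argue as in [T]. Let $Q$ be a greedy set of $f$ with $|Q|\le m$. Let $g$ have spectrum in a set $P\subset\mathcal N$ with $|P|=|Q|$. Then
$$f-S_Qf=(f-g)-S_P(f-g)+S_{P\setminus Q}f-S_{Q\setminus P}f$$
and
$$\|S_{P\setminus Q}f\|_2\le\|S_{Q\setminus P}f\|_2=\|S_{Q\setminus P}(f-g)\|_2.$$
Applying (4.10) to $f-g$, we get (b).

Finally, let $Q$ be a greedy set of $f$ with $m_J$ elements. Since $m_J\ge|\mathcal N_J|$, we have $\|S_{\mathcal N_J\setminus Q}f\|_2\le\|S_{Q\setminus\mathcal N_J}f\|_2$. Applying (4.9) to $f-S_{\mathcal N_J}f$, we find
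$$\|S_Qf-S_{\mathcal N_J}f\|_p\le2\|S_{Q\setminus\mathcal N_J}f\|_2\le C\|f-S_{\mathcal N_J}f\|_p.$$
The functions $S_{\mathcal N_J}f$ are Fourier partial sums of $f$, and they converge to $f$ in $L_p$ by the theorem of M. Riesz. This proves (c) and completes the proof of Theorem 3.

## References

[BK] M. Bateman and N. H. Katz, New bounds on cap sets, *J. Amer. Math. Soc.* **25** (2012), 585–613.

[Be] F. A. Behrend, On sets of integers which contain no three terms in arithmetical progression, *Proc. Nat. Acad. Sci. USA* **32** (1946), 331–332.

[Bl] T. F. Bloom, A quantitative improvement for Roth's theorem on arithmetic progressions, *J. London Math. Soc.* **93** (2016), 643–663.

[B] J. Bourgain, Bounded orthogonal systems and the Λ(p)-set problem, *Acta Math.* **162** (1989), 227–245.

[BIK] W. Burstein, A. Iosevich and B. Krause, Bourgain's Λ(p) selection theorem: a greedy proof with polynomial failure bounds, arXiv:2609.12566.

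[E] P. Erdős, On a lemma of Littlewood and Offord, *Bull. Amer. Math. Soc.* **51** (1945), 898–902.

[FP] J. J. F. Fournier and L. Pigno, Analytic and arithmetic properties of thin sets, *Pacific J. Math.* **105** (1983), 115–141.

[G] B. Green, Some constructions in the inverse spectral theory of cyclic groups, *Combin. Probab. Comput.* **12** (2003), 127–138.

[H] K. E. Hare, Arithmetic properties of thin sets, *Pacific J. Math.* **131** (1988), 143–155.

[KT] S. V. Konyagin and V. N. Temlyakov, A remark on greedy approximation in Banach spaces, *East J. Approx.* **5** (1999), 365–379.

[KO] G. Kozma and A. Olevskii, Menshov representation spectra, *J. Anal. Math.* **84** (2001), 361–393.

[M] I. M. Miheev, Trigonometric series with gaps, *Anal. Math.* **9** (1983), 43–55.

[R] W. Rudin, Trigonometric series with gaps, *J. Math. Mech.* **9** (1960), 203–227.

[TV] T. Tao and V. Vu, Additive Combinatorics, Cambridge University Press, Cambridge, 2006.

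[T] V. N. Temlyakov, Greedy algorithm and m-term trigonometric approximation, *Constr. Approx.* **14** (1998), 569–587.

[W] P. Wojtaszczyk, Greedy algorithm for general biorthogonal systems, *J. Approx. Theory* **107** (2000), 293–314.

[Z] A. Zygmund, Trigonometric Series, 2nd ed., Cambridge University Press, Cambridge, 1959.
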